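# Exact bias rates for Monte Carlo guided diffusion with unbounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising diffusion models are widely used as priors in Bayesian linear inverse problems. The Sequential Monte Carlo (SMC) algorithm `MCGdiff` targets the resulting posterior. When its weights are bounded, its Kullback–Leibler (KL) bias with $N$ particles is known to be $O(1/N)$. We replace boundedness by moment conditions and determine the exact worst-case order of the bias, for every pair of moment exponents and every number $n\ge2$ of denoising steps. Third moments give $N^{-2}$ and second moments give $N^{-1}$. If only the leading constant of the known bound is controlled, the order is $N^{-n/(2n-1)}$. For the default potentials of `MCGdiff` and any bounded denoiser, we show that this constant is infinite and that the bias nevertheless decays almost like $N^{-2}$. The general bounds hold for every particle filter with positive weights and multinomial resampling.

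## 1 Introduction

We study the recovery of a signal $x\in\mathbb R^{d_x}$ from a measurement $y=\mathrm Ax+\sigma_y\varepsilon\in\mathbb R^{d_y}$, where $\varepsilon$ is standard Gaussian. When $d_y<d_x$, many signals explain the data. The Bayesian approach describes them by a **posterior distribution** $\phi^y_0$, and a pre-trained diffusion model can serve as the prior.

Cardoso, Janati El Idrissi, Le Corff and Moulines (2023) introduced `MCGdiff` to sample from $\phi_0^y$. Let $\Phi^N_0$ be the law of one of its $N$ output particles. Their main result is

$$\mathsf{KL}(\phi^y_0\,\|\,\Phi^N_0)\le \mathsf C^y_{0:n}(N-1)^{-1}+\mathsf D^y_{0:n}N^{-2}.\tag{1}$$

The constant $\mathsf C^y_{0:n}$ is an explicit sum of second moments, while $\mathsf D^y_{0:n}$ is not explicit. Both are finite if the weights of the algorithm are bounded.

Three questions remain. Is $1/N$ the true order? What does the bias depend on when the weights are unbounded? What holds for the default Gaussian potentials, which have to be modified to make the weights bounded? We answer all three.

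### Contributions

- We find the exact worst-case exponent of the KL bias under moment conditions (Theorem 2.1). It is the minimum of four terms, and each is attained by diffusion models. In particular, the rate in (1) improves to $N^{-2}$, and third moments suffice for this.
- We give bounds with explicit dependence on $n$ and no remainder term (Proposition 2.2). One is $cn^3\Lambda^3N^{-2}$, where $\Lambda^3$ bounds the third moments and $c$ is universal. Another involves only $\mathsf C^y_{0:n}$ and is optimal up to a universal factor.
- We obtain the exact exponent for the unmodified algorithm with bounded denoisers, a case in which (1) is vacuous (Proposition 2.3). Slightly widening the potentials gives the rate $N^{-2}$.

**Background and notations.** We use the backward process of Song et al. (2021). Fix $1>\bar\alpha_1>\dots>\bar\alpha_n>0$ and positive $\sigma_1,\dots,\sigma_n$ with $\sigma_{t+1}^2\le1-\bar\alpha_t$ for $t\ge1$. Given measurable *denoisers* $\mathsf f_t:\mathbb R^{d_x}\to\mathbb R^{d_x}$, the process starts from $\mathsf p_n=\mathcal N(0,\mathrm I)$ and has transitions

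$$p_t(\cdot|x)=\mathcal N\big(\mathsf a_tx+\mathsf b_t\mathsf f_{t+1}(x),\ \sigma_{t+1}^2\mathrm I\big),\qquad t\in[0:n-1].$$

Here $(\mathsf a_0,\mathsf b_0)=(0,1)$, and for $t\ge1$,

$$\mathsf a_t=\Big(\frac{1-\bar\alpha_t-\sigma_{t+1}^2}{1-\bar\alpha_{t+1}}\Big)^{1/2},\qquad \mathsf b_t=\bar\alpha_t^{1/2}-\mathsf a_t\bar\alpha_{t+1}^{1/2}>0.$$

We write $\mathsf p_t$ for the marginals and $p_{s|t}$ for the transition from time $t$ to time $s\le t$. The first $d_y$ coordinates of $x$ are denoted by $\overline x$ and the others by $\underline x$. We set $\mu(f)=\int f\,\mathrm d\mu$ and $a\wedge b=\min(a,b)$.

For $\ell\in\{1,2\}$, let $D_\ell(\mu,\nu)=\int|(\mathrm d\mu)^{1/\ell}-(\mathrm d\nu)^{1/\ell}|^\ell$. These are the $L^1$ distance and the squared Hellinger distance. Both are jointly convex and decrease under Markov kernels. Moreover, $D_\ell^{1/\ell}$ is a metric and $D_2\le D_1\le2$.

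**Related works.** SMC samplers for diffusion priors were also proposed by Trippe et al. (2023) and Wu et al. (2023). The bound (1) builds on Andrieu et al. (2018) and Huggins and Roy (2019). They study the output law through the conditional particle filter of Andrieu et al. (2010) and obtain estimates of order $1/N$ for bounded weights. We use the same representation.

Expansions of the bias in powers of $1/N$ are due to Del Moral et al. (2007, 2009) and Chan et al. (2014). They point to a KL bias of order $N^{-2}$ when the weights are bounded above and away from zero, and we claim no novelty in that case. For unbounded weights, Agapiou et al. (2017) and Deligiannidis et al. (2024) study the bias of a single importance sampling step. Mbalawata and Särkkä (2014) prove mean square convergence of particle filters under moment conditions.

Among recent results, Strasman et al. (2026) analyze a class of samplers that includes `MCGdiff`. They assume bounded weights and combine an $N^{-1/2}$ Monte Carlo error with score and discretization errors, which we do not consider. Zhu and Lu (2026) work under worst-case accuracy conditions on the potentials.

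The closest work on unbounded weights is that of Golowich et al. (2026). Under a coverage condition, they bound the total variation bias by $N^{-1/2}$ times a sum of square roots of $\chi^2$-divergences. Proposition 2.2(i) is a KL counterpart of that result and is modelled on it. A total variation bound does not control KL. To our knowledge, the exact KL exponent under moment conditions, and its dependence on $n$, were not known.

## 2 The bias of the `MCGdiff` algorithm

We first treat inpainting. General operators and noisy measurements are covered in Section 2.1.

**Noiseless case.** The observation is $y=\overline x_0$. Its likelihood given $x_1$ is $h_1(x_1)=\mathcal N(y;\overline{\mathsf f}_1(x_1),\sigma_1^2\mathrm I)$. Set $h_t=p_{1|t}h_1$ and $\mathcal Z_0=\mathsf p_1(h_1)$. The posterior of the trajectory is

$$\phi^y_{0:n}(\mathrm d\underline x_0,\mathrm dx_{1:n})=\mathcal Z_0^{-1}\,\mathsf p_{1:n}(\mathrm dx_{1:n})\,h_1(x_1)\,\underline p_0(\mathrm d\underline x_0|x_1),$$

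where $\underline p_0$ is the marginal of $p_0$ on the unobserved coordinates. Its time $0$ marginal is $\phi_0^y$.

Let $g_1,\dots,g_n$ be positive *potentials* with $\mathcal Z_t=\mathsf p_t(g_t)<\infty$, and let $\phi^y_t=g_t\mathsf p_t/\mathcal Z_t$. The algorithm draws $N$ independent particles from $\phi_n^y$. Then, for $t=n-1,\dots,0$, each new particle independently selects a parent with probability proportional to

$$\widetilde\omega_t=\frac{p_tg_t}{g_{t+1}}\quad(t\ge1),\qquad \widetilde\omega_0=\frac{h_1}{g_1}.\tag{2}$$

It then moves with the kernel proportional to $g_t(x_t)p_t(\mathrm dx_t|x_{t+1})$ if $t\ge1$, and with $\underline p_0$ if $t=0$.

Let $\Phi^N_{0:n}$ be the law of the ancestral line of one output particle. We bound the bias on whole trajectories,

$$\mathcal E_N:=\mathsf{KL}(\phi^y_{0:n}\,\|\,\Phi^N_{0:n})\ \ge\ \mathsf{KL}(\phi^y_0\,\|\,\Phi^N_0).$$

The assumption of Cardoso et al. (2023) is the following.

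**(A1)** The weights (2) are bounded.

To weaken it, define for $t\in[1:n]$ and $s\in[1:t-1]$

$$\mathsf W_t=\frac{\mathcal Z_t}{\mathcal Z_0}\frac{h_t}{g_t},\qquad \mathsf U_{s|t}=\frac{\mathcal Z_t}{\mathcal Z_s}\frac{p_{s|t}g_s}{g_t}.$$

Both have mean one under $\phi_t^y$. The function $\mathsf W_t$ measures the importance of a particle for the posterior, and $\mathsf U_{s|t}$ its importance for the intermediate target $\phi_s^y$. The constant in (1) is $\mathsf C^y_{0:n}=\sum_t\phi^y_t(\mathsf W_t^2)$.

**(A2)** For some $p\in(1,\infty)$, $q\in[1,\infty)$ and $\Lambda<\infty$, and for all $s,t$ as above,

$$\|\mathsf W_t\|_{L^p(\phi_t^y)}\le\Lambda,\qquad\|\mathsf U_{s|t}\|_{L^q(\phi_t^y)}\le\Lambda .$$

Assumption (A1) implies (A2) for all $p$ and $q$. For $q=1$ the second condition is automatic. Define

$$r=\min\{2,\ p-1,\ r_1,\ r_2\},\qquad r_1=\frac{nq-1}{n-1},\qquad r_2=\frac{nq(p-1)}{(n-1)p+q}.$$

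**Theorem 2.1.** *Let $n\ge2$.*

*(i) Under (A2), $\mathcal E_N\le cN^{-r}$ for all $N\ge1$, where $c$ depends only on $(n,p,q,\Lambda)$.*

*(ii) There is $c'=c'(n,p,q)>0$ with the following property. For every schedule, every $d_x>d_y\ge1$, every $y$ and every $N\ge1$, there are denoisers and potentials that satisfy (A1), and (A2) with $\Lambda=5$, and for which $\mathsf{KL}(\phi^y_0\,\|\,\Phi^N_0)\ge c'N^{-r}$.*

Part (i) is proved in Appendix A.1, and part (ii) in Section 3 and Appendix A.2. Some special cases follow.

| Moments controlled | Exact worst-case order |
|---|---|
| $p,q\ge3$ | $N^{-2}$ |
| $p=q=2$ | $N^{-1}$ |
| $p\ge n+1$, $q=1$ | $N^{-1}$ |
| $p=2$, $q=1$, that is, only $\mathsf C^y_{0:n}$ | $N^{-n/(2n-1)}$ |

By the first line, the $1/N$ term in (1) is never the true order under (A1). By the last line, $\mathsf D^y_{0:n}$ cannot be bounded in terms of $n$ and $\mathsf C^y_{0:n}$.

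The next result makes the constants explicit in the two main regimes. Let $\chi_t^2=\phi_t^y(\mathsf W_t^2)-1$.

**Proposition 2.2.** *There is a universal constant $c$ such that the following hold for all $n,N\ge1$.*

*(i) Without (A1) or (A2),*

$$\mathcal E_N\le\sum_{t=1}^n\sqrt{\chi_t^2/N}\le\sqrt{n(\mathsf C^y_{0:n}-n)/N}.$$

*(ii) If (A2) holds with $q=p\le3$, then $\mathcal E_N\le c\,(p-1)^{-2}n^3\Lambda^pN^{1-p}$.*

*(iii) If (A2) holds with $q=p\le2$, then $D_1(\phi^y_{0:n},\Phi^N_{0:n})\le c\,n^2\Lambda^pN^{1-p}$.*

The proof is in Appendix A.1. Section 3 shows that (i) is attained up to a universal factor when $n\ge\max(2,\log N)$.

**Gaussian potentials.** We now consider

$$g_t(x)=\mathcal N\big(\overline x;\ \bar\alpha_t^{1/2}y,\ \lambda(1-\bar\alpha_t)\mathrm I\big),\qquad\lambda\ge1.\tag{3}$$

The default algorithm corresponds to $\lambda=1$. For every $\lambda$, the weights and kernels have closed forms. Denoisers are bounded if their output is clipped, or if they are the exact conditional means of compactly supported data.

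**Proposition 2.3.** *Suppose that the denoisers are bounded and that the potentials are given by (3). Put $\varrho=\lambda(1-\bar\alpha_n)$ and let $N\to\infty$.*

*(i) Assumption (A1) fails. If $\varrho\le1$, then $\mathsf C^y_{0:n}=\infty$.*

*(ii) If $\varrho\le2$, then $\mathcal E_N=N^{-\varrho+o(1)}$. If $\varrho>2$, then $\mathcal E_N=O(N^{-2})$.*

*(iii) If $\varrho\le1$, then $\mathsf{KL}(\phi^y_0\,\|\,\Phi^N_0)\le N^{-2\varrho+o(1)}$. If $\varrho>1$, this divergence is $O(N^{-2})$.*

*(iv) Let $\varrho\le1$, $n\ge2$, and $\mathsf a_t>0$ for $t\ge1$. There are bounded denoisers, not depending on $N$, for which $\mathsf{KL}(\phi^y_0\,\|\,\Phi^N_0)\ge N^{-2\varrho+o(1)}$ along a subsequence.*

The proof is in Appendix A.3. The exponent of the default algorithm is therefore $2(1-\bar\alpha_n)$, which is close to $2$ for the usual schedules. Any $\lambda>1/(1-\bar\alpha_n)$ gives the exponent $2$.

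### 2.1 Extension to general linear inverse problems

Number the generations forward, by $j=n+1-t$. The algorithm is then described by an initial law $\eta_1$, weights $G_1,\dots,G_n$ and Markov kernels $K_2,\dots,K_{n+1}$. Such a collection is called a *Feynman–Kac model*.

Put $Q_j(x,\mathrm dx')=G_j(x)K_{j+1}(x,\mathrm dx')$. Rescale each $G_j$ so that $\eta_{j+1}=\eta_jQ_j$ is a probability measure, which does not change the algorithm. The target is $\pi=\eta_{n+1}$, and $\Phi$ denotes the law of the output. Set

$$Q_{j,k}=Q_j\cdots Q_{k-1},\qquad U_{j,k}=Q_{j,k}1,\qquad W_j=U_{j,n+1},$$

with $Q_{j,j}$ the identity. Telescoping (2) gives $W_j=\mathsf W_t$, and $U_{j,k}=\mathsf U_{s|t}$ for $s=n+1-k\in[1:t-1]$.

We prove Theorem 2.1(i) and Proposition 2.2 for every Feynman–Kac model with positive weights. They therefore apply to a general operator $\mathrm A$ with $\sigma_y=0$, after the orthogonal change of basis of Cardoso et al. (2023).

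They also apply when $\sigma_y>0$. In that case take $h_1(x_1)=\mathcal N(y;\mathrm A\mathsf f_1(x_1),\sigma_y^2\mathrm I+\sigma_1^2\mathrm A\mathrm A^T)$, and let the last kernel be proportional to $\mathcal N(y;\mathrm Ax_0,\sigma_y^2\mathrm I)\,p_0(\mathrm dx_0|x_1)$. The backward process need not be the exact reversal of the forward process.

## 3 Examples

Each term in $r$ reflects a different source of bias, and a three-state model displays all four. Appendix A.2 realizes this model by diffusion priors.

The states are $\circ,\bullet,\dagger$, and the parameters are $\epsilon\in(0,1/2]$, $u\ge1$ and $w\ge0$. Put $m=n-1\ge1$.

- The initial law is $(1-\epsilon,\epsilon,0)$.
- The states $\circ$ and $\dagger$ are absorbing. Under $K_2,\dots,K_n$, the state $\bullet$ stays put with probability $1/u$ and otherwise moves to $\dagger$. The kernel $K_{n+1}$ is the identity.
- Before rescaling, the weights are $(1,u,0)$ for $j<n$ and $(1,w,0)$ for $j=n$. If all particles have zero weight, parents are selected uniformly.

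Assume $\epsilon u^q\le1$ and $\epsilon w^p\le1$. At each time $j\le n$, the unnormalized flow gives mass $1-\epsilon$ to $\circ$, mass $\epsilon$ to $\bullet$, and mass at most $\epsilon(u-1)$ to $\dagger$. Its total mass $\gamma_j$ thus lies in $[1,2]$. At time $n+1$ the flow is $(1-\epsilon,\epsilon w,0)$, with total mass $\gamma_{n+1}\in[1/2,2]$. Furthermore,

$$W_j=\frac{\gamma_j}{\gamma_{n+1}}(1,w,0),\qquad U_{j,k}=\frac{\gamma_j}{\gamma_k}(1,u,0)\quad(j<k\le n).$$

Hence (A2) holds with $\Lambda=4$. We shall use the elementary bound

$$\mathsf{KL}(\pi\|\Phi)\ge\pi(S)\log\frac{\pi(S)}{\Phi(S)}-\pi(S)+\Phi(S),\tag{4}$$

valid for every event $S$.

**A rare mode (exponent $p-1$).** Take $u=1$, $w=e^3N$ and $\epsilon=w^{-p}$. Then $\pi(\bullet)\ge\epsilon w/2$. The output can be $\bullet$ only if some initial particle is, so $\Phi(\bullet)\le N\epsilon\le2e^{-3}\pi(\bullet)$. By (4), $\mathsf{KL}(\pi\|\Phi)\ge\frac12(e^3N)^{1-p}$.

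**A mode that must be found repeatedly (exponent $r_2$).** Take $u=\epsilon^{-1/q}$ and $w=\epsilon^{-1/p}$, and choose $\epsilon$ so that $wu^m=(e^3N)^n$. Then $\epsilon\le e^{-3}$ and $\epsilon w=(e^3N)^{-r_2}$. The output can be $\bullet$ only if this state is present in every generation. Thus

$$\Phi(\bullet)\le N\epsilon(N/u)^m\le2e^{-3n}\pi(\bullet).$$

By (4), $\mathsf{KL}(\pi\|\Phi)\ge\frac n2(e^3N)^{-r_2}$.

For $p=2$, $q=1$ and $n\ge\log N$, this is at least a universal multiple of $n/\sqrt N$, while the $\chi_t^2$ are bounded by a universal constant. This matches Proposition 2.2(i).

**A dead end that absorbs the population (exponent $r_1$).** Take $w=0$, $u=8N^{1+1/m}$ and $\epsilon=u^{-q}$. Let $N_j$ be the number of particles in state $\circ$ at time $j$. Since $\pi(\circ)=1$,

$$\mathsf{KL}(\pi\|\Phi)\ge1-\Phi(\circ)=\mathbb P(N_n=0).$$

Suppose that $\bullet$ is present at time $j<n$. Each new particle is $\bullet$ with probability in $[1/(2u),1/u]$, and is $\circ$ with probability at most $N_j/u$. So $\bullet$ survives with probability at least $N/(4u)$.

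Given the set of new particles in state $\bullet$, the mean of $N_{j+1}$ is at most $2NN_j/u$. By Markov's inequality, $N_{j+1}\le4NN_j/u$ with conditional probability at least $1/2$.

The state $\bullet$ is present at time $1$ with probability at least $N\epsilon/2$. Require that it survives until time $m$ and that the contraction above occurs at all $m$ steps. Then $N_n\le N(4N/u)^m<1$. Consequently,

$$\mathbb P(N_n=0)\ge\frac{N\epsilon}4\Big(\frac N{8u}\Big)^{m-1}=c(n,q)\,N^{-r_1}.$$

**Resampling noise (exponent $2$).** Take $u=1$ and $\epsilon=w=1/2$. Resampling is uniform until time $n$. The frequency $F$ of $\circ$ at that time has mean $1/2$ and variance $\frac14(1-(1-1/N)^n)\ge\frac18(1\wedge\frac nN)$.

We have $\pi(\circ)=2/3$ and $\Phi(\circ)=\mathbb E[2F/(1+F)]$. The second derivative of $2x/(1+x)$ is at most $-1/2$ on $[0,1]$, so $\pi(\circ)-\Phi(\circ)\ge\operatorname{Var}(F)/4$. Pinsker's inequality gives $\mathsf{KL}(\pi\|\Phi)\ge2^{-9}(1\wedge\frac nN)^2$.

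## 4 Conclusion

We have determined the worst-case order of the KL bias of `MCGdiff` under moment conditions, and its exponent for the default potentials with bounded denoisers. Bounded weights are unnecessary, and third moments give the square of the previously known rate.

Two matters are not settled here. Under third moments, our upper and lower bounds scale as $n^3/N^2$ and $n^2/N^2$, so the optimal power of $n$ is open. Also, Theorem 2.1 depends on the dimension only through $\Lambda$, but we do not control the growth of $\Lambda$ for a given prior.

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.*, 32.

Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B*, 72.

Andrieu, C., Lee, A., and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24.

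Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.*, 1.

Cardoso, G., Janati El Idrissi, Y., Le Corff, S., and Moulines, E. (2023). Monte Carlo guided diffusion for Bayesian linear inverse problems. arXiv:2308.07983.

Chan, H. P., Del Moral, P., and Jasra, A. (2014). A sharp first order analysis of Feynman–Kac particle models. arXiv:1411.3800.

Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Del Moral, P., Doucet, A., and Peters, G. W. (2007). Sharp propagation of chaos estimates for Feynman–Kac particle models. *Theory Probab. Appl.*, 51.

Del Moral, P., Patras, F., and Rubenthaler, S. (2009). Tree based functional expansions for Feynman–Kac particle models. arXiv:0906.4249.

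Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J., and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

Huggins, J. H. and Roy, D. M. (2019). Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs. *Bernoulli*, 25.

Mbalawata, I. S. and Särkkä, S. (2014). Moment conditions for convergence of particle filters with unbounded importance weights. arXiv:1403.6585.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8.

Song, J., Meng, C., and Ermon, S. (2021). Denoising diffusion implicit models. *ICLR*.

Strasman, S., Victorino Cardoso, G., Le Corff, S., Lemaire, V., and Ocello, A. (2026). Theoretical guarantees for SMC-guided diffusion sampling. arXiv:2607.04780.

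Trippe, B. L., et al. (2023). Diffusion probabilistic modeling of protein backbones in 3D for the motif-scaffolding problem. *ICLR*.

Wu, L., Trippe, B. L., Naesseth, C. A., Blei, D. M., and Cunningham, J. P. (2023). Practical and asymptotically exact conditional sampling in diffusion models. *NeurIPS*.

Zhu, Y. and Lu, Y. (2026). On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381.

## A Proofs

### A.1 Proof of Theorem 2.1(i) and Proposition 2.2

#### Preliminary definitions

We use the notation of Section 2.1 and let each particle carry its ancestral line. Then $\mathcal E_N=\mathsf{KL}(\pi\|\Phi)$. For a trajectory $z$, let $z_j$ be its restriction to the first $j$ generations. If $z\sim\pi$, then $z_j$ has law $W_j\eta_j$.

Let $\mathcal F_j$ be generated by the first $j$ generations. Given $\mathcal F_{j-1}$, the particles $\xi_j^1,\dots,\xi_j^N$ are i.i.d. with law $\mu_j$. Writing $\eta_j^N$ for their empirical measure, we have $\mu_1=\eta_1$ and $\mu_{j+1}=\eta_j^NQ_j/\eta_j^N(G_j)$. In particular, $\Phi=\mathbb E\mu_{n+1}$. Define the $\mathcal F_{j-1}$-measurable quantities

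$$A_j=\prod_{i<j}\eta_i^N(G_i),\qquad\Gamma_j=A_j\mu_j.$$

Then $\Gamma_{j+1}=A_j\eta_j^NQ_j$, so $\mathbb E\Gamma_j=\eta_j$ by induction. Since $A_j>0$, the particles almost surely avoid $\eta_j$-null sets, and we ignore such sets below.

For $0\le j<k\le n+1$, put $M_j^k=\Gamma_{j+1}(U_{j+1,k})$. In $j$, this is a positive martingale running from $M_0^k=1$ to $M_{k-1}^k=A_k$. For $1\le j<k$,

$$\frac{M_j^k}{M_{j-1}^k}=\eta_j^N(w_j^k),\qquad w_j^k:=\frac{A_jU_{j,k}}{M_{j-1}^k},\qquad\nu_j^k:=w_j^k\mu_j=\frac{U_{j,k}\Gamma_j}{M_{j-1}^k}.\tag{5}$$

Each $\nu_j^k$ is a probability measure. We omit the superscript when $k=n+1$.

Finally, $\mathbb E_z$ refers to the conditional particle filter. There $\xi_j^N=z_j$, and the other $N-1$ particles are drawn from $\mu_j$ as before.

The symbol $\lesssim$ hides a universal constant. In Lemma A.4 and in the proof of Theorem 2.1(i), it may also depend on $(n,p,q,\Lambda)$. We use two classical inequalities.

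- A martingale $L$ started at $0$, with predictable quadratic variation $\langle L\rangle$, satisfies $\mathbb EL_k^4\lesssim\mathbb E\langle L\rangle_k^2+\sum_{j\le k}\mathbb E|L_j-L_{j-1}|^4$ (Burkholder, 1973).
- For independent $\zeta_i\ge0$ and $q\in[1,3]$, $\mathbb E(\sum\zeta_i)^q\lesssim\sum\mathbb E\zeta_i^q+(\sum\mathbb E\zeta_i)^q$ (Rosenthal, 1970).

The argument rests on four lemmas, proved at the end of this subsection. The first is the known change of measure of Andrieu et al. (2010, 2018) and Huggins and Roy (2019).

**Lemma A.1.** *For $k\in[1:n+1]$ and measurable $F,f\ge0$,*

$$\mathbb E\int\Gamma_k(\mathrm dx)F(\eta^N_{1:k-1},x)=\int\eta_k(\mathrm dx)\,\mathbb E_xF(\eta^N_{1:k-1},x),\tag{6}$$

$$\mathbb E_z\Gamma_k(f)\le\eta_k(f)+\frac1N\sum_{j<k}\mathbb E_z[A_j]\,Q_{j,k}f(z_j).\tag{7}$$

By (6), $\Phi$ has density $R(z)=\mathbb E_z[1/A_{n+1}]$ with respect to $\pi$. Hence $\mathcal E_N=\pi(R-1-\log R)$. Separating the cases $R\ge1/2$ and $R<1/2$ gives

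$$R-1-\log R\lesssim(\sqrt R-1)^2+\log_+\frac1{2R}.$$

Since $1/R(z)\le\mathbb E_zA_{n+1}$ by Jensen's inequality,

$$\mathcal E_N\lesssim D_2(\pi,\Phi)+\int\pi(\mathrm dz)\log_+\big(\tfrac12\mathbb E_zA_{n+1}\big).\tag{8}$$

The proof of (1) applies Jensen's inequality at every $z$, which causes a loss of order $1/N$. In (8) it is applied only where $R<1/2$.

The second lemma treats a single resampling step.

**Lemma A.2.** *Let $w>0$ satisfy $\mu(w)=1$, and let $\xi^1,\dots,\xi^N$ be i.i.d. with law $\mu$. Set*

$$\nu=w\mu,\quad \mathsf e=1\wedge\frac wN,\quad b=\nu(\mathsf e),\quad Y=\frac1N\sum_iw(\xi^i),\quad\widetilde Y=\sum_i\mathsf e(\xi^i).$$

*(i) We have $\mathbb P(Y\ne\widetilde Y)\le\nu(\mathsf e^2)$, $\ 0\le1-\mathbb E\widetilde Y\le b$, $\ \operatorname{Var}\widetilde Y\le b$, and $\mathbb E(\widetilde Y-\mathbb E\widetilde Y)^4\lesssim\nu(\mathsf e^2)$.*

*(ii) The law $\widehat\nu=\mathbb E[\sum_iw(\xi^i)\delta_{\xi^i}/(NY)]$ satisfies $D_\ell(\nu,\widehat\nu)\lesssim\nu(\mathsf e^\ell)$ for $\ell\in\{1,2\}$.*

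The third lemma adds up these local errors. It is a stopped version of the telescoping decomposition of Del Moral (2004), measured in $D_\ell$.

**Lemma A.3.** *Let $\ell\in\{1,2\}$ and let $J\subset[2:n+1]$ contain $n+1$. Let $\tau$ be the first $j\in[1:n]$ such that $M_j^k\notin[1/2,2]$ for some $k\in J$ with $k>j$, and let $\tau=\infty$ if there is none. Define*

$$\varepsilon_{j,k}^\ell=\mathbb E\Big[\mathbf 1\{\tau\ge j\}\,\nu_j^k\big((1\wedge w_j^k/N)^\ell\big)\Big].$$

*Then $D_\ell(\pi,\Phi)\lesssim\sum_{k\in J}\big(\sum_{j<k}\varepsilon_{j,k}\big)^\ell$.*

When $q<p$, stopping as soon as some $A_j$ exceeds $2$ is too costly. The last lemma controls the large values of $A_j$ conditionally on the frozen trajectory.

**Lemma A.4.** *Assume (A2) with $q\le3$ and $n\ge2$. Put $m=n-1$, $\theta=(q-1)/m$ and $\kappa=6^mn$. Define*

$$V_j=\sum_{k=j+1}^nU_{j,k},\qquad H_j=\sum_{k=j}^{n-1}Q_{j,k}(V_k^q),\qquad u(z)=\frac1N\max_{j<n}H_j(z_j)^{1/q}.$$

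*Then $\eta_j(H_j)\lesssim1$. For $k\le n$, with $u=u(z)$,*

$$\mathbb E_zA_k\le n(1+u)^{k-1},\qquad\mathbb E_z\big[A_k^{1+\theta}\mathbf 1\{A_k>\kappa\}\big]\lesssim N^{1-q}+u^q+u^{m(1+\theta)}.$$

#### Proof of Theorem 2.1(i)

The exponent $r$ is nondecreasing in $q$, and it equals its largest value $2\wedge(p-1)$ at $q=p\wedge3$. We may therefore assume $q\le p\wedge3$. Put $\beta=q(p-1)/p\le p-1$. Then

$$r_1=q+\theta,\qquad\frac n{r_2}=\frac1{p-1}+\frac m\beta.$$

*Step 1: moments under $\pi$.* Let $v(z)=N^{-1}\max_{j\le n}W_j(z_j)$. Since $z_j\sim W_j\eta_j$, assumption (A2) and Hölder's inequality give

$$\pi\big((Nv)^{p-1}\big)\le\sum_j\eta_j(W_j^p)\lesssim1,\qquad\pi\big((Nu)^\beta\big)\le\sum_j\eta_j\big(W_jH_j^{1-1/p}\big)\lesssim1.\tag{9}$$

We claim that, for $a>0$ and $0\le b\le ma$,

$$\pi(1\wedge v^au^b)\lesssim N^{-\min(a+b,\ r_2)}.\tag{10}$$

Indeed, set $\delta=1\wedge\big(\frac a{p-1}+\frac b\beta\big)^{-1}$. Since $1\wedge x\le x^\delta$, Hölder's inequality and (9) bound the left side by a constant times $N^{-\delta(a+b)}$. The ratio $(a+b)/\big(\frac a{p-1}+\frac b\beta\big)$ is nonincreasing in $b/a$, because $\beta\le p-1$. It equals $r_2$ at $b/a=m$. This proves (10).

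*Step 2: the logarithmic term in (8).* By (7) with $f=1$ and Lemma A.4, $\mathbb E_zA_{n+1}\le1+cv+cvu^m$. For $x,x'\ge0$,

$$\log_+\tfrac12(1+x+x')\le\log_+(2x)+\log_+(2x').$$

Also $\log_+x\le x^\delta/\delta$ for every $\delta>0$. The logarithmic term is therefore at most a constant times

$$\pi(v^{p-1})+\pi\big((vu^m)^{r_2/n}\big)\lesssim N^{1-p}+N^{-r_2},$$

where we used Hölder's inequality and (9) again.

*Step 3: the Hellinger term.* Apply Lemma A.3 with $\ell=2$ and $J=\{n+1\}$. On $\{\tau\ge j\}$, (5) gives $w_j\le2A_jW_j$ and $\nu_j\le2W_j\Gamma_j$. By (6),

$$\varepsilon_{j,n+1}^2\le8\int\pi(\mathrm dz)\,\mathbb E_z\big[1\wedge(A_jv)^2\big].$$

Let $a=2\wedge(1+\theta)$ and $\gamma=a/(1+\theta)\le1$. We have

$$1\wedge(A_jv)^2\le\kappa^2v^2+v^aA_j^a\mathbf 1\{A_j>\kappa\}.$$

By Jensen's inequality and Lemma A.4, the $\mathbb E_z$-expectation of the last term is at most a constant times $v^a(N^{1-q}+u^q+u^{m(1+\theta)})^\gamma$. We use this when $v\le1$, together with the trivial bound $1$, and obtain

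$$\mathbb E_z\big[1\wedge(A_jv)^2\big]\lesssim(1\wedge v^2)+(1\wedge v^au^{\gamma q})+(1\wedge v^au^{ma})+N^{-\gamma(q-1)}(1\wedge v^a).$$

We have $\gamma q\le ma$, since $q\le m+q-1=m(1+\theta)$. So (10) applies to all four terms.

Either $a=2$, or $a=1+\theta$ and $\gamma=1$. In both cases the first three monomials have total degree at least $2$, and they contribute $O(N^{-(2\wedge r_2)})$. The fourth term contributes $O(N^{-\min(a+\gamma(q-1),\,r_2)})$. Here $a+\gamma(q-1)$ is at least $2$ in the first case and equals $r_1$ in the second.

Thus $\varepsilon_{j,n+1}^2\lesssim N^{-r}$ for every $j$, and $D_2(\pi,\Phi)\lesssim N^{-r}$. With Step 2 and (8), this proves the claim. $\square$

#### Proof of Proposition 2.2

*(i)* Put $Y_j=M_j/M_{j-1}$. By Jensen's inequality, (6) and the martingale property,

$$\mathcal E_N\le\int\pi(\mathrm dz)\,\mathbb E_z\log M_n=\mathbb E[M_n\log M_n]=\sum_{j=1}^n\mathbb E\big[M_{j-1}\,\mathbb E(Y_j\log Y_j|\mathcal F_{j-1})\big].$$

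A variable $Y\ge0$ with mean one satisfies $\mathbb E[Y\log Y]\le\log\mathbb EY^2\le(\operatorname{Var}Y)^{1/2}$. Moreover,

$$M_{j-1}^2\operatorname{Var}(Y_j|\mathcal F_{j-1})=N^{-1}A_j^2\operatorname{Var}_{\mu_j}(W_j)\le N^{-1}A_j\,\Gamma_j\big((W_j-1)^2\big).$$

Since $\mathbb EA_j=1$ and $\mathbb E\Gamma_j=\eta_j$, the Cauchy–Schwarz inequality bounds the $j$-th term by $(\eta_j((W_j-1)^2)/N)^{1/2}$. This is the first inequality. The second follows from $\sum_t\chi_t^2=\mathsf C^y_{0:n}-n$.

*(ii) and (iii).* Apply Lemma A.3 with $J=[2:n+1]$ and $\ell\ge p-1$. On $\{\tau\ge j\}$ we have $A_j\le2$ and $M_{j-1}^k\ge1/2$. So $w_j^k\le4U_{j,k}$ and $\nu_j^k\le2U_{j,k}\Gamma_j$. As $(1\wedge x)^\ell\le x^{p-1}$, we get $\varepsilon_{j,k}^\ell\le32\Lambda^pN^{1-p}$. Therefore

$$D_\ell(\pi,\Phi)\lesssim n^{\ell+1}\Lambda^pN^{1-p}.$$

This proves (iii) and bounds the first term in (8).

For the second term, induction on (7) with $f=1$ gives $\mathbb E_zA_{n+1}\le e^{L}$, where $L=\sum_j\log(1+\max_{k>j}U_{j,k}(z_j)/N)$. Using $\log(1+x)\le x^\delta/\delta$ with $\delta=(p-1)/2\le1$,

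$$(L-\log2)_+\le L^2\le\frac{4n}{(p-1)^2}\sum_{1\le j<k\le n+1}\Big(\frac{U_{j,k}(z_j)}N\Big)^{p-1}.$$

By Hölder's inequality, $\eta_j(W_jU_{j,k}^{p-1})\le\Lambda^p$. Integrating against $\pi$ proves (ii). $\square$

#### Proof of Lemmas A.1–A.4

*Proof of Lemma A.1.* The identity (6) is trivial for $k=1$. By exchangeability of the particles,

$$\mathbb E\int\Gamma_{k+1}(\mathrm dx')F(\eta^N_{1:k},x')=\mathbb E\Big[A_k\int Q_k(\xi_k^N,\mathrm dx')F(\eta^N_{1:k},x')\Big]=\mathbb E\int\Gamma_k(\mathrm dx)\widetilde F(\eta^N_{1:k-1},x).$$

Here $\widetilde F$ is obtained from the inner integral by setting $\xi_k^N=x$ and averaging over $N-1$ independent draws from $\mu_k$. Applying (6) at rank $k$ to $\widetilde F$ gives it at rank $k+1$.

For (7), note that for $j<k$,

$$\mathbb E_z[\Gamma_{j+1}(Q_{j+1,k}f)|\mathcal F_{j-1}]\le\Gamma_j(Q_{j,k}f)+N^{-1}A_jQ_{j,k}f(z_j).$$

Take expectations and iterate. $\square$

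*Proof of Lemma A.2.* (i) We have $\mathbb P(Y\ne\widetilde Y)\le N\mu(w>N)\le\nu(w>N)\le\nu(\mathsf e^2)$. Next, $1-\mathbb E\widetilde Y=\mu((w-N)_+)\in[0,b]$. Since $N\mathsf e\le w$, the variance is at most $N\mu(\mathsf e^2)\le b$. The fourth central moment is at most $3b^2+16N\mu(\mathsf e^4)\le19\nu(\mathsf e^2)$.

(ii) The density of $\widehat\nu$ with respect to $\nu$ is $\rho(x)=\mathbb E[1/Y_x]$, where $Y_x=N^{-1}(w(x)+\sum_{i<N}w(\xi^i))$. By Jensen's inequality, $\rho\ge(1+w/N)^{-1}\ge1-\mathsf e$. Hence $D_1(\nu,\widehat\nu)=2\nu((1-\rho)_+)\le2b$.

For $\ell=2$ we may assume $b\le1/4$, since otherwise $\nu(\mathsf e^2)\ge1/16$. Write $\rho=\rho_1+\rho_2$ with $\rho_2(x)=\mathbb E[\mathbf 1\{Y_x<1/2\}/Y_x]$. By exchangeability and (i),

$$\nu(\rho_2)=\mathbb P(Y<1/2)\le\mathbb P(|\widetilde Y-\mathbb E\widetilde Y|>1/4)\lesssim\nu(\mathsf e^2).$$

To bound $\rho_1$, let $T=\sum_{i<N}\mathsf e(\xi^i)\le Y_x$. Since $b\ge\nu(w\ge1/2)/(2N)\ge1/(4N)$, we have $0\le1-\mathbb ET\le b+1/N\le5b$. Also $\operatorname{Var}T\le b$. For $t\ge0$,

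$$\frac1{\max(t,1/2)}\le1+(1-t)+2(1-t)^2.$$

It follows that $\rho_1\le\mathbb E[1/\max(T,1/2)]\le1+cb$.

Thus $|\sqrt\rho-1|\le\mathsf e$ where $\rho\le1$, and $\sqrt\rho-1\le cb+\sqrt{\rho_2}$ elsewhere. Square, integrate against $\nu$, and use $b^2\le\nu(\mathsf e^2)$. $\square$

*Proof of Lemma A.3.* Consider the random probability measures $\Pi_j=\Gamma_{j+1}Q_{j+1,n+1}/M_j$ for $j\in[0:n]$. They satisfy $\Pi_0=\pi$ and $\mathbb E\Pi_n=\Phi$. With the Markov kernel $P_j(x,\cdot)=Q_{j,n+1}(x,\cdot)/W_j(x)$,

$$\Pi_{j-1}=\nu_jP_j,\qquad\mathbb E[\Pi_j|\mathcal F_{j-1}]=\widehat\nu_jP_j,$$

where $\widehat\nu_j$ is the law of Lemma A.2 for the pair $(\mu_j,w_j)$.

Let $\pi_j=\mathbb E\Pi_{j\wedge\tau}$. Since $\{\tau\ge j\}\in\mathcal F_{j-1}$, joint convexity and Lemma A.2(ii) give

$$D_\ell(\pi_{j-1},\pi_j)\le\mathbb E\big[\mathbf 1\{\tau\ge j\}D_\ell(\nu_j,\widehat\nu_j)\big]\lesssim\varepsilon_{j,n+1}^\ell.$$

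Also $D_\ell(\pi_n,\Phi)\le2\,\mathbb P(\tau\le n)$. By the triangle inequality,

$$D_\ell(\pi,\Phi)\lesssim\Big(\sum_j\varepsilon_{j,n+1}\Big)^\ell+\mathbb P(\tau\le n).$$

If $\tau\le n$, then $|M^k_{\tau\wedge(k-1)}-1|>1/2$ for some $k\in J$. Fix $k\in J$ and put $S=\sum_{j<k}\varepsilon_{j,k}$. It remains to show that this event has probability $\lesssim S^\ell$.

Let $Y_j,\widetilde Y_j,b_j$ be the quantities of Lemma A.2 for $(\mu_j,w_j^k)$. Then

$$M^k_{\tau\wedge(k-1)}-1=\sum_{j<k}\mathbf 1\{\tau\ge j\}M_{j-1}^k(Y_j-1),$$

and $M_{j-1}^k\le2$ in every nonzero term. By Lemma A.2(i), we may replace each $Y_j$ by $\widetilde Y_j$ outside an event of probability at most $\sum_j\varepsilon_{j,k}^\ell\le S^\ell$.

Let $\mathsf s=\sum_{j<k}\mathbf 1\{\tau\ge j\}b_j$. By the Minkowski and Jensen inequalities, $\mathbb E\mathsf s^\ell\le S^\ell$. After the replacement, the sum is the final value $L$ of a martingale plus a drift of absolute value at most $2\mathsf s$. The predictable quadratic variation of this martingale is at most $4\mathsf s$.

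For $\ell=1$, this gives $\mathbb EL^2\le4S$. For $\ell=2$, Burkholder's inequality and Lemma A.2(i) give $\mathbb EL^4\lesssim\mathbb E\mathsf s^2+\sum_j\varepsilon_{j,k}^2\lesssim S^2$. In both cases, Markov's inequality yields $\mathbb P(|L|>1/4)+\mathbb P(\mathsf s>1/8)\lesssim S^\ell$. $\square$

*Proof of Lemma A.4.* We first show that if $\zeta_i\ge0$ are independent, $S=\sum\zeta_i$ and $\mathbb ES\le1$, then

$$\mathbb E[S^q\mathbf 1\{S>3\}]\lesssim\Sigma:=\sum_i\mathbb E\zeta_i^q.\tag{11}$$

Write $S=S'+S''$, where $S'=\sum\zeta_i'$ and $\zeta_i'=\zeta_i\mathbf 1\{\zeta_i\le1\}$. Since $\mathbb ES''\le1\wedge\Sigma$, Rosenthal's inequality gives $\mathbb E(S'')^q\lesssim\Sigma$.

By Cauchy–Schwarz and $q\le3$, $(\sum\mathbb E\zeta_i'^2)^2\le(\sum\mathbb E\zeta_i')(\sum\mathbb E\zeta_i'^3)\le\Sigma$. Hence $\mathbb E(S'-\mathbb ES')^4\lesssim\Sigma$.

Suppose that $S>3$. If $S'\le2$, then $S\le3S''$. If $S'>2$, then $S'-\mathbb ES'\ge\max(1,S'/2)$. In both cases $S^q\lesssim(S'')^q+(S'-\mathbb ES')^4$, which proves (11).

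We turn to the lemma. By (A2), $\eta_j(H_j)=\sum_{k=j}^{n-1}\eta_k(V_k^q)\lesssim1$. Define $B_j=\Gamma_j(1+V_j)\ge A_j$, so that $B_1=n$. For $j<n$ we have $Q_j(1+V_{j+1})=V_j$, and therefore

$$T_j:=\frac{B_{j+1}}{B_j}=\sum_{i=1}^N\zeta_i,\qquad\zeta_i=\frac{A_jV_j(\xi_j^i)}{NB_j}.$$

In the conditional filter, $\zeta_N\le V_j(z_j)/N\le u$. Given $\mathcal F_{j-1}$, the other $\zeta_i$ are independent and their means sum to at most $1$. Thus

$$\mathbb E_z[B_{j+1}|\mathcal F_{j-1}]\le(1+u)B_j,\tag{12}$$

which gives $\mathbb E_zA_k\le\mathbb E_zB_k\le n(1+u)^{k-1}$.

With $S=\sum_{i<N}\zeta_i$, we have $T_j^q\mathbf 1\{T_j>6\}\le2^q(S^q\mathbf 1\{S>3\}+\zeta_N^q)$. By (11) and $A_j\le B_j$,

$$\mathbb E_z[T_j^q\mathbf 1\{T_j>6\}|\mathcal F_{j-1}]\lesssim N^{1-q}\,\Gamma_j(V_j^q)/B_j+u^q.$$

Multiply by $B_j$ and take expectations. Apply (7) with $f=V_j^q$, noting that $Q_{i,j}(V_j^q)(z_i)\le(Nu)^q$ for $i<j$. This gives

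$$\mathbb E_z\big[B_{j+1}T_j^{q-1}\mathbf 1\{T_j>6\}\big]\lesssim N^{1-q}+(1+u)^{j-1}u^q.\tag{13}$$

Now $B_k=n\prod_{j<k}T_j$, and the product has at most $m$ factors. If $A_k>\kappa$, the largest factor exceeds $6$ and $B_k^\theta\le n^\theta\max_{j<k}T_j^{q-1}$. Hence

$$A_k^{1+\theta}\mathbf 1\{A_k>\kappa\}\lesssim\sum_{j<k}B_kT_j^{q-1}\mathbf 1\{T_j>6\}.$$

By (12), $\mathbb E_z[B_k|\mathcal F_j]\le(1+u)^{k-j-1}B_{j+1}$. With (13), the expectation of the right side is at most a constant times

$$(1+u)^{m-1}(N^{1-q}+u^q)\lesssim N^{1-q}+u^q+u^{m+q-1}.$$

Since $m+q-1=m(1+\theta)$, the lemma follows. $\square$

### A.2 Proof of Theorem 2.1(ii)

Fix $N$ and one of the four models of Section 3. We approximate it by diffusion models in such a way that the norms in (A2), the target law of the final state and the output law of the final state all converge.

*Positive weights.* Add $\delta>0$ to every weight. As $\delta\to0$, all these quantities converge to those of the original model. In particular, uniform selection is the limiting rule when all the original weights vanish.

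*Prior and potentials.* Take a finite model with positive, rescaled weights. Consider the Markov chain with initial law $W_1\eta_1$ and transitions $Q_j(i,i')W_{j+1}(i')/W_j(i)$. Use it as a prior, with a constant likelihood and with potential $1/W_j$ at generation $j$. The construction of Section 2 then returns the initial law $\eta_1$, the kernels $K_{j+1}$, and weights proportional to $G_j$.

*Gaussian transitions.* Since $\mathsf b_t>0$, every measurable mean function arises from some denoiser. Give mean zero to all coordinates but the last, so that $h_1$ is constant. At each time we partition the range of the last coordinate into three cells, labelled $i\in\{1,2,3\}$. At diffusion time $n$, choose cells whose standard Gaussian masses are the initial probabilities.

Let $P$ be the next transition matrix of the prior chain, and let $\sigma^2$ be the variance of that step. From cell $i$, let the mean of the last coordinate be $Li$, where $L>0$. For each $i$, cut $\mathbb R$ into three possibly empty intervals $I_{ii'}$ with $\mathcal N(Li,\sigma^2)$-masses $P(i,i')$. At the next time, give a point the label $i'$ if it lies in $I_{ii'}$, where $Li$ is the centre nearest to it.

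The labels form a Markov chain whose transition matrices converge to the prescribed ones as $L\to\infty$. Take the potentials to be constant on cells, with the values chosen above. Then (A1) holds, and the labels of the particles follow the finite-state algorithm. The norms in (A2) and both laws of the final label are continuous functions of the transition matrices.

KL is lower semicontinuous and decreases when $\underline x_0$ is replaced by its label. So for $\delta$ small and then $L$ large, the diffusion model satisfies (A2) with $\Lambda=5$ and retains at least half of the lower bound of Section 3. Choosing the example whose exponent equals $r$ completes the proof. $\square$

### A.3 Proof of Proposition 2.3

In this subsection, constants may depend on the model but not on $N$. Since $\mathsf f_1$ is bounded, $h_1$ lies between two positive constants, and so does every $h_t$.

*(i)* The weight $h_1/g_1$ is unbounded. Moreover, $\phi_n^y(\mathsf W_n^2)\ge c\,\mathsf p_n(1/g_n)$, and this Gaussian integral diverges when $\varrho\le1$.

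*(ii)* Under the prior, $X_t$ is the sum of a bounded vector and a vector with law $\mathcal N(0,v_t\mathrm I)$. Here $v_n=1$ and $v_t=\mathsf a_t^2v_{t+1}+\sigma_{t+1}^2$. By induction, $v_t\le(1-\bar\alpha_t)/(1-\bar\alpha_n)$ for $t\ge1$.

Both $\mathsf W_t$ and $\mathsf U_{s|t}$ are at most $c/g_t$. Their $p$-th moments under $\phi_t^y$ are thus at most

$$c\,\mathsf p_t(g_t^{1-p})=c'\,\mathbb E\exp\Big(\frac{(p-1)\|\overline X_t-\bar\alpha_t^{1/2}y\|^2}{2\lambda(1-\bar\alpha_t)}\Big).$$

This is finite when $p-1<\varrho$. Hence (A2) holds for every $q=p\in(1,1+\varrho)$, and Proposition 2.2(ii) gives the upper bounds.

For the lower bound, choose $c_0>0$ with $\mathsf W_n\ge c_0/g_n$. Let $S_N$ be the event $\{c_0/g_n(x_n)\ge2N\}$, which depends only on $\overline x_n$. The output descends from one of $N$ draws from $\phi_n^y$, so

$$\Phi^N_{0:n}(S_N)\le N\phi_n^y(S_N)\le\tfrac12\phi^y_{0:n}(S_N).\tag{14}$$

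The event $S_N$ has the form $\|\overline x_n-\bar\alpha_n^{1/2}y\|^2\ge2\varrho\log N+O(1)$. Therefore $\phi^y_{0:n}(S_N)\ge c\,\mathsf p_n(S_N)=N^{-\varrho+o(1)}$. By (4) and (14),

$$\mathcal E_N\ge(\log2-\tfrac12)\,\phi^y_{0:n}(S_N)\ge N^{-\varrho+o(1)}.$$

*(iii)* Let $k_x$ be the density of $\underline p_0(\cdot|x)$. The laws $\phi_0^y$ and $\Phi_0^N$ are mixtures of the $k_x$ over the time $1$ marginals of $\phi^y_{0:n}$ and $\Phi^N_{0:n}$. Bounding KL by the $\chi^2$-divergence,

$$\mathsf{KL}(\phi_0^y\,\|\,\Phi_0^N)\le D_1(\phi^y_{0:n},\Phi^N_{0:n})^2\int\frac{\sup_xk_x(z)^2}{\inf_xk_x(z)}\,\mathrm dz.$$

The means of the $k_x$ are bounded. So the integrand is at most $c\exp(-\|z\|^2/(2\sigma_1^2)+c\|z\|)$, and the integral is finite. Apply Proposition 2.2(iii), with $p=2$ if $\varrho>1$ and with $p$ arbitrarily close to $1+\varrho$ otherwise.

*(iv)* Define

$$F(s)=\mathbb E\tanh\big(\mathsf a_1\cdots\mathsf a_{n-2}\mathsf b_{n-1}s+v_1^{1/2}Z\big),\qquad Z\sim\mathcal N(0,1).$$

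This is an increasing homeomorphism from $\mathbb R$ onto $(-1,1)$. Let $\psi$ be a Borel function on $\mathbb R^{d_y}$ with $|\psi|\le1/2$. Let the last coordinate of $\mathsf f_n(x)$ be $F^{-1}(\psi(\overline x))$, and let that of $\mathsf f_1(x)$ be $\tanh(x[d_x])$. Set all other coordinates and all other denoisers to zero. These denoisers are bounded.

The observed coordinates and the genealogy evolve autonomously, and their law does not depend on $\psi$. Let $\Delta_N$ be the difference between the laws of $\overline x_n$ under $\phi^y_{0:n}$ and under $\Phi^N_{0:n}$. Under both measures, the Gaussian noises of the last coordinate are independent of $\overline x_n$. So the means of $x_0[d_x]$ under $\phi_0^y$ and $\Phi_0^N$ differ by exactly $\Delta_N(\psi)$.

By (14), the total variation norm satisfies $\|\Delta_N\|\ge N^{-\varrho+o(1)}$. The functionals $(\log N)\Delta_N/\|\Delta_N\|$ have unbounded norms on the space of bounded Borel functions. By the uniform boundedness principle, there is $\psi$ with $|\psi|\le1/2$ such that $|\Delta_N(\psi)|\ge\|\Delta_N\|/\log N$ for infinitely many $N$.

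Under $\Phi_0^N$, the variable $x_0[d_x]$ is the sum of a $[-1,1]$-valued variable and an independent $\mathcal N(0,\sigma_1^2)$ variable. It is therefore sub-Gaussian with variance proxy $1+\sigma_1^2$. The Donsker–Varadhan inequality gives

$$\mathsf{KL}(\phi_0^y\,\|\,\Phi_0^N)\ge\frac{\Delta_N(\psi)^2}{2(1+\sigma_1^2)},$$

which is at least $N^{-2\varrho+o(1)}$ along this subsequence. $\square$
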